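# L₁ Regularized Linear Temporal Difference Learning Converges to a Fixed Point of Maximal Support, with Sharp Step Size Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Painter-Wakefield and Parr proposed L1TDAlt, an online algorithm for $L_1$ regularized temporal difference learning. Their convergence theorem assumes independent samples, linearly independent features and square summable step sizes, and leaves open whether the algorithm reaches a regularized fixed point. We prove that it converges almost surely to a single such point, under Markov sampling and with arbitrary bounded features, whenever $\alpha_t\log t\to0$. For nondegenerate noise we show that this condition is necessary, and we find the exact order of the error. We also determine which features the limit uses. If the cumulative step size is not $O(\log t)$, the noise drives the algorithm to a fixed point of *largest* support. This threshold is sharp as well.

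## 1 Introduction

The $L_1$ regularized linear fixed point of Kolter and Ng [12] selects features for value function approximation. Painter-Wakefield and Parr [16] gave two online algorithms for it, L1TD and L1TDAlt. Their Theorem 1 shows that L1TDAlt approaches an invariant set of its mean differential equation. They leave open convergence to the fixed point, sampling along a trajectory, dependent features, and convergence of L1TD.

Dependent features are typical in feature selection: the Blackjack experiment in [16] has 219 features of rank 41. The fixed points then form a polytope, and iterates that approach it could wander along it forever. The usual arguments exclude this by requiring $\sum\alpha_t^2<\infty$. They do not say where in the polytope the limit lies, although this determines its sparsity.

We show that for L1TDAlt *the fixed point nearest to the iterate stops moving after finitely many steps*. As a result, the iterates converge whenever $\alpha_t\log t\to0$, and for nondegenerate noise only then (Theorem 1). With $\tau_t=\sum_{j<t}\alpha_j$, the largest errors have exact order $\sqrt{\alpha_t\log\tau_t}$ for regular step sizes (Theorem 2). Unless $\tau_t=O(\log t)$, the limit uses every noisy feature that any fixed point uses (Theorem 3), and this can fail for every schedule with $\tau_t=O(\log t)$ (Proposition 1). We also prove convergence of L1TD (Theorem 4). No result assumes uniqueness, strict complementarity or bounded iterates.

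## 2 Background and Notation

Norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive deterministic constants, and $Z$ an almost surely finite random variable. Their values may change between occurrences.

### 2.1 Markov Reward Processes

Let $(S,P,R,\gamma)$ be a Markov reward process on a measurable state space, with $0\le\gamma<1$ and stationary distribution $\sigma$. Let $\varphi:S\to\mathbb R^k$ be a bounded feature map. For $s\sim\sigma$ and $s'\sim P(\cdot|s)$, put

$$A=E[\varphi(s)(\gamma\varphi(s')-\varphi(s))^T],\qquad b=E[\varphi(s)R(s)],\qquad G=E[\varphi(s)\varphi(s)^T].$$

Let $Q$ be the orthogonal projection onto the range of $G$, so that $Q\varphi(s)=\varphi(s)$ for $\sigma$-almost every $s$. Stationarity and the Cauchy–Schwarz inequality give $x^TAx\le-(1-\gamma)x^TGx$. Hence, for some $\omega>0$,

$$A=QAQ,\qquad b=Qb,\qquad x^TAx\le-\omega\|Qx\|^2.\tag{1}$$

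### 2.2 L₁ Regularized Linear Fixed Points

Write SGN for the subdifferential of $\|\cdot\|_1$. For $\beta>0$, the set of regularized fixed points is

$$W^*=\{w:Aw+b\in\beta\,\mathrm{SGN}(w)\}.\tag{2}$$

Fix any $\eta>0$ and let $\nu=\eta\beta$. Soft-thresholding is the map $\Psi_\nu(v)_i=\mathrm{sgn}(v_i)(|v_i|-\nu)^+$. We split each vector $v$ into $w=\Psi_\nu(v)$ and $z=v-w$. This is the unique decomposition with

$$v=w+z,\qquad z\in\nu\,\mathrm{SGN}(w).\tag{3}$$

It satisfies $\|z\|_\infty\le\nu$ and $\langle v,z\rangle\ge\nu\|v\|-k\nu^2$. Any two such decompositions satisfy $\langle w-w',z-z'\rangle\ge0$. Define

$$h(v)=\eta(Aw+b)-z,\qquad V^*=\{v:h(v)=0\},\qquad d(v)=\mathrm{dist}(v,V^*).$$

The next lemma is essentially known; see Ghavamzadeh et al. [10] and, for regression, Tibshirani [21].

**Lemma 1** *The set $W^*$ is nonempty and compact. The vectors $Qw^*$ and $z^*=\eta(Aw^*+b)$ are the same for all $w^*\in W^*$. Moreover $V^*=W^*+z^*$, and $W^*=\{w:Qw=Qw^*,\ z^*\in\nu\,\mathrm{SGN}(w)\}$.*

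PROOF By (1),
$$\langle v,h(v)\rangle\le-\eta\omega\|Qv\|^2+C\|Qv\|-\nu\|v\|+k\nu^2,$$
which is negative for large $\|v\|$. So $V^*$ is compact, and it is nonempty by Brouwer's theorem. By (2) and (3), $V^*$ consists of the points $w+\eta(Aw+b)$ with $w\in W^*$. Two such points satisfy
$$0\le\langle w-w',z-z'\rangle=\eta(w-w')^TA(w-w')\le-\eta\omega\|Q(w-w')\|^2.$$
Thus $Qw=Qw'$, and the remaining claims follow from $A=AQ$. □

After changing the signs of some features, we may assume $z^*\ge0$. Let $\mathcal E=\{i:z_i^*=\nu\}$ be the *equicorrelation set*. Then

$$W^*=\{w:\ Qw=Qw^*,\ \ w_i\ge0\ (i\in\mathcal E),\ \ w_i=0\ (i\notin\mathcal E)\}.\tag{4}$$

Let $\mathcal I\subseteq\mathcal E$ be the union of the supports of all points of $W^*$. By convexity, some $w^\circ\in W^*$ has support $\mathcal I$. With $v^\circ=w^\circ+z^*$ and $L=\{x:Qx=0,\ x_i=0\ (i\notin\mathcal I)\}$, we have

$$V^*=\{v\in v^\circ+L:\ v_i\ge\nu\ (i\in\mathcal I)\}.\tag{5}$$

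## 3 Regularized Linear TD

We first show that the iterates approach $V^*$. We then control their motion along $V^*$, and finally locate their limit.

### 3.1 The Update

Given samples $(s_t,r_t,s_t')$, let $A_t=\varphi(s_t)(\gamma\varphi(s'_t)-\varphi(s_t))^T$ and $b_t=\varphi(s_t)r_t$. Starting from any $v_0\in\mathbb R^k$, **L1TDAlt** [16, equation (13)] performs

$$v_{t+1}=v_t+\alpha_t\big(\eta(A_tw_t+b_t)-z_t\big),\qquad w_t=\Psi_\nu(v_t),\quad z_t=v_t-w_t.\tag{6}$$

Let $\Xi_t$ be the $k\times(k+1)$ matrix $[A_t-A,\ b_t-b]$. The direction in (6) is then $h(v_t)+\eta\Xi_t(w_t,1)$, where $(w,1)$ denotes a column vector. The following assumptions hold throughout.

**Assumption 1** *The rewards are uniformly bounded, and the laws of $s_t$ and $s_t'$ are absolutely continuous with respect to $\sigma$. In particular, $A_t=QA_tQ$ and $b_t=Qb_t$ almost surely.*

**Assumption 2** *There are a filtration $(\mathcal F_t)$ and a constant $K$ such that sample $t$ is $\mathcal F_{t+1}$-measurable and $\|\sum_{j=t}^{t'}E_t\Xi_j\|\le K$ for all $t\le t'$. Here $E_t=E[\,\cdot\,|\mathcal F_t]$.*

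**Assumption 3** *The step sizes are deterministic, positive and non-increasing, and $\tau_t=\sum_{j<t}\alpha_j\to\infty$.*

Independent stationary samples satisfy Assumption 2 with $K=0$. A single trajectory of a finite irreducible chain also satisfies it, from any initial state and even if the chain is periodic. Indeed, $E_t\Xi_j=(P^{j-t}f)(s_t)$ for a function $f$ of $\sigma$-mean zero, and writing $f=g-Pg$ makes the sum telescope. For uniformly ergodic chains on general spaces, the terms decay geometrically.

The noise at the fixed points is $\xi_t=\Xi_t(w^*,1)$, which does not depend on $w^*\in W^*$. For a constant $\Lambda$ and every $v^*\in V^*$, equation (6) gives

$$v_{t+1}-v_t=\alpha_t(\eta\xi_t+\zeta_t),\qquad\|\zeta_t\|\le\Lambda\|v_t-v^*\|,\tag{7}$$

where $\zeta_t=\eta A_t(w_t-w^*)-(z_t-z^*)$.

Call feature $i$ **noisy** if there are $c,\ell_0>0$ such that
$$E_t\Big(\sum_{j=t}^{t+\ell-1}\xi_{j,i}\Big)^2\ge c\ell\qquad\text{for all }t\text{ and all }\ell\ge\ell_0.$$
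For independent samples or a finite irreducible chain, this says that $\varphi_i(s_t)$ times the TD error at $w^*$ has positive asymptotic variance. In these cases every nonzero feature is noisy if the rewards contain independent additive noise of fixed positive variance.

### 3.2 The Mean Dynamics

We combine a Lur'e–Postnikov Lyapunov function, of the kind used for neural networks by Forti and Tesi [9], with Hoffman's error bound [11]. That bound states that the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation.

**Lemma 2** *For each $r>0$ there is an integer $\Delta_r\ge1$ such that every solution of $\dot v=h(v)$ with $d(v(0))\le r$ satisfies $d(v(\tau))\le Cd(v(0))$ for $\tau\ge0$, and $d(v(\tau))\le\frac12d(v(0))$ for $\tau\ge\Delta_r$.*

PROOF Let $\kappa=(1+\eta^2\|A\|^2)/(2\eta\omega)$. For $v^*=w^*+z^*\in V^*$, define
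$$U(v,v^*)=\tfrac12\|v-v^*\|^2+\kappa\big(\tfrac12\|w\|^2-\tfrac12\|w^*\|^2-\langle w^*,v-v^*\rangle\big).$$
The function $\frac12\|\Psi_\nu(v)\|^2$ is convex with 1-Lipschitz gradient $\Psi_\nu$. So the expression in parentheses lies between $0$ and $\frac12\|v-v^*\|^2$. Therefore $U(v)=\min_{v^*\in V^*}U(v,v^*)$ satisfies $d^2\le2U\le(1+\kappa)d^2$.

Put $x=w-w^*$ and $y=z-z^*$. Then $h(v)=\eta Ax-y$ and $\langle x,y\rangle\ge0$, so

$$\begin{aligned}\langle\nabla_vU(v,v^*),h(v)\rangle&=\langle(1+\kappa)x+y,\ \eta Ax-y\rangle\\&\le-\kappa\eta\omega\|Qx\|^2+\eta\|A\|\|Qx\|\|y\|-\|y\|^2\\&\le-\tfrac12(\|Qx\|^2+\|y\|^2).\end{aligned}\tag{8}$$

The last line does not depend on $v^*$. Hence the integrated form of (8) also holds for the minimum $U(v)$. In particular $U$ is non-increasing along solutions, which proves the first claim.

Let $\delta>0$ be the smallest of $\nu$ and the numbers $\nu-z_i^*$ for $i\notin\mathcal E$. If $\|y\|<\delta$, then $z_i>0$ on $\mathcal E$ and $|z_i|<\nu$ off $\mathcal E$. So $w$ satisfies all constraints in (4) except possibly the first, and Hoffman's bound gives $d(v)\le C\|Qx\|+\|y\|$. If $\|y\|\ge\delta$, then along our solution $d(v)\le Cr\le Cr\|y\|/\delta$.

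In both cases the right side of (8) is at most $-c_rU(v)$, with $c_r>0$. Integrating and using monotonicity gives $(1+c_r\tau)U(v(\tau))\le U(v(0))$, which proves the second claim. □

### 3.3 The Noise

The next lemma uses a finite-horizon form of the standard martingale decomposition of Markov noise [3].

**Lemma 3** *Consider a block of indices $t,\dots,t+\ell-1$ with deterministic weights $\theta_t\ge\dots\ge\theta_{t+\ell-1}>0$. Sums and maxima below are taken within the block.*

*(a) For all $x>0$,*
$$\Pr\Big(\max_l\Big\|\sum_{j\le l}\theta_j\Xi_j\Big\|>x\Big(\sum_j\theta_j^2\Big)^{1/2}\ \Big|\ \mathcal F_t\Big)\le Ce^{-x^2/C}.$$

*(b) Let feature $i$ be noisy. There are constants $0<c_1\le C_1$, $p\in(0,\frac12]$ and $\ell_1$ with the following property. If $\ell\ge\ell_1$ and all $\theta_j\in[\frac12,1]$, then for either sign the event*
$$\pm\sum_j\theta_j\xi_{j,i}\ge c_1\sqrt\ell,\qquad\max_l\Big\|\sum_{j\le l}\theta_j\xi_j\Big\|\le C_1\sqrt\ell$$
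*has probability at least $p$ given $\mathcal F_t$. We call the block good when this event occurs.*

PROOF Let $Y_j=\sum_{l=j}^{t+\ell-1}E_j\Xi_l$, so that $\|Y_j\|\le K$. The matrices $M_j=\Xi_j+Y_{j+1}-Y_j$ are bounded martingale differences. Summation by parts gives $\|\sum_{j\le l}\theta_j(\Xi_j-M_j)\|\le2K\theta_t$. Part (a) follows from the maximal Azuma–Hoeffding inequality, applied to each entry.

For (b), let $X=\pm\sum_j\theta_j[M_j(w^*,1)]_i$. It differs from $\pm\sum_j\theta_j\xi_{j,i}$ by at most a constant. By orthogonality of martingale differences, $E_tX^2$ is at least a quarter of its value for unit weights. Hence $E_tX^2\ge c\ell$ for large $\ell$. Azuma's inequality gives $E_tX^4\le C\ell^2$. Since $E_tX=0$, Hölder's inequality yields
$$2E_tX^+=E_t|X|\ge(E_tX^2)^{3/2}(E_tX^4)^{-1/2}\ge c\sqrt\ell.$$
By the Paley–Zygmund inequality, $X\ge\frac12E_tX^+$ with conditional probability at least some constant $2p>0$. This gives the first inequality for large $\ell$. By (a), we can choose $C_1$ so that the second fails with probability at most $p$. □

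For an integer $\Delta\ge1$, divide time into *windows* by setting $t_0=0$ and $t_{n+1}=\min\{t:\tau_t\ge\tau_{t_n}+\Delta\}$. Put
$$a_n=\alpha_{t_n},\qquad e_n=a_n+\max_{t_n\le t\le t_{n+1}}\Big\|\sum_{j=t_n}^{t-1}\alpha_j\Xi_j\Big\|.$$
Window $n$ has at least $1/a_n$ steps, and their sizes sum to at most $\Delta+a_n$. Lemma 3(a) and the Borel–Cantelli lemma give

$$Ee_n\le C\sqrt{a_n},\qquad e_n\le Z\sqrt{a_n\log(n+2)}.\tag{9}$$

Suppose $\alpha_t\log t\to0$. Since $n\le t_n$, we have $a_n\log n\to0$. So almost surely $e_n\to0$, for all integers $\Delta$ at once.

**Lemma 4** *Suppose $\alpha_t\log t\to0$, and take $\Delta=\Delta_1$. Almost surely $d(v_t)\to0$, and*

$$d(v_t)\le Z\sum_{m=0}^n2^{m-n}e_m\qquad(t_n\le t\le t_{n+1}).\tag{10}$$

PROOF *Tracking.* For any $\Delta$, consider on window $n$ a recursion $x_{t+1}=x_t+\alpha_t(f(x_t)+\Xi_tg(x_t))$, with $f$ and $g$ Lipschitz. Let $B=1+\|x_{t_n}\|$. Gronwall's inequality gives $\|x_t\|\le CB$, and so $\|x_{t+1}-x_t\|\le CB\alpha_t$. Thus $g(x_t)$ has size and total variation at most $CB$ on the window.

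By summation by parts, the partial sums of $\alpha_t\Xi_tg(x_t)$ have norm at most $CBe_n$. The Euler discretization errors sum to at most $CB\sum\alpha_t^2\le CBa_n$. If $\bar x$ solves $\dot x=f(x)$ from $x_{t_n}$, Gronwall's inequality therefore gives

$$\|x_t-\bar x(\tau_t-\tau_{t_n})\|\le C(1+\|x_{t_n}\|)e_n.\tag{11}$$

*Boundedness.* We have
$$Qv_{t+1}=(I+\alpha_t\eta A_t)Qv_t+\alpha_t\big(\eta b_t-\eta A_tz_t-Qz_t\big).$$
The last parenthesis is bounded, so omitting it changes the solution by at most $C$ over a window. Applying (11) and (1) to the remaining linear recursion gives
$$\|Qv_{t_{n+1}}\|\le(e^{-\eta\omega\Delta}+Ce_n)\|Qv_{t_n}\|+C.$$
Since $e_n\to0$, the sequence $Qv_t$ is bounded.

For $q_t=v_t-Qv_t$, we have $q_{t+1}=q_t-\alpha_t(I-Q)z_t$. Also $\langle q_t,z_t\rangle=\langle v_t,z_t\rangle-\langle Qv_t,z_t\rangle\ge\nu\|q_t\|-Z$. Thus
$$\|q_{t+1}\|^2\le\|q_t\|^2-\alpha_t(2\nu\|q_t\|-2Z-\alpha_0k\nu^2).$$
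So $\|q_t\|$ has bounded increments and decreases above a fixed level. Hence $v_t$ is bounded.

*Contraction.* Take $\Delta=\Delta_r$. Whenever $d(v_{t_n})\le r$, Lemma 2 and (11) give, for $t$ in window $n$,

$$d(v_{t_{n+1}})\le\tfrac12d(v_{t_n})+C_re_n,\qquad d(v_t)\le C_r(d(v_{t_n})+e_n).\tag{12}$$

Choosing an integer $r\ge\sup_td(v_t)$ shows that $d(v_t)\to0$. Then (12) holds with $r=1$ for all large $n$. Iterating it gives (10), with the finitely many earlier windows absorbed into $Z$. □

From now on $\Delta=\Delta_1$.

### 3.4 Motion Along the Fixed Points

The sampled TD direction is orthogonal to $L$. Motion along $V^*$ therefore comes only from thresholding, which pushes inward near the boundary of the polytope. We measure these pushes against an interior point, as in Tanaka's treatment of reflected processes [20].

**Lemma 5** *Suppose $\alpha_t\to0$. On any path with $d(v_t)\to0$, the iterates converge to some $v_\infty\in V^*$. For all large $t$, the point of $V^*$ nearest to $v_t$ is $v_\infty$, and*

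$$\sum_{j\ge t}\alpha_j(\nu-v_{j,i})^+\le C\|v_t-v_\infty\|\qquad(i\in\mathcal I).\tag{13}$$

PROOF If $\mathcal I$ is empty, $V^*$ is a point and the claims are immediate. Otherwise let $\rho=\min_{i\in\mathcal I}w_i^\circ>0$. Define $y_t$ to be zero off $\mathcal I$, and for $i\in\mathcal I$ put
$$y_{t,i}=\nu-z_{t,i}=\min\{(\nu-v_{t,i})^+,2\nu\}.$$
By (5), $0\le y_{t,i}\le d(v_t)$. Let $p_t$ be the projection of $v_t$ onto $v^\circ+L$, so that $\|v_t-p_t\|\le d(v_t)$. Both $A_tw_t+b_t$ and $z^*$ are orthogonal to $L$. With $\Pi_L$ the projection onto $L$, it follows that
$$p_{t+1}-p_t=\alpha_t\Pi_L(z^*-z_t)=\alpha_t\Pi_Ly_t.$$

Fix $\epsilon\in(0,\rho/2)$. Choose $t'$ such that $d(v_t)\le\epsilon$ and $\alpha_t\le1$ for $t\ge t'$. Let $v'$ be the point of $V^*$ nearest to $v_{t'}$, and set
$$q=(1-2\epsilon/\rho)v'+(2\epsilon/\rho)v^\circ\in V^*.$$
Then $q_i\ge\nu+2\epsilon$ on $\mathcal I$. If $t\ge t'$ and $y_{t,i}>0$, we have $v_{t,i}<\nu$, and hence $p_{t,i}-q_i\le-\epsilon$. Since $p_t-q\in L$,
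$$\|p_{t+1}-q\|^2\le\|p_t-q\|^2-2\alpha_t\epsilon\|y_t\|_1+\alpha_t^2\epsilon\|y_t\|_1\le\|p_t-q\|^2.$$
For all $t\ge t'$ we obtain
$$\|v_t-q\|\le\epsilon+\|v_{t'}-q\|\le2\epsilon(1+\mathrm{diam}(V^*)/\rho).$$
As $\epsilon$ is arbitrary, $v_t$ is a Cauchy sequence. Its limit $v_\infty$ lies in $V^*$.

For large $j$ and $i\in\mathcal I$, we have $y_{j,i}=(\nu-v_{j,i})^+$, and this vanishes unless $v_{\infty,i}=\nu$. Every $q\in V^*$ has $q-v_\infty\in L$. So for all large $t$ and all $q\in V^*$,

$$\langle q-v_\infty,\ v_\infty-v_t\rangle=\sum_{j\ge t}\alpha_j\sum_{i\in\mathcal I}(q_i-\nu)y_{j,i}\ge0.\tag{14}$$

This inequality characterizes $v_\infty$ as the projection of $v_t$ onto $V^*$. Taking $q=v^\circ$ gives (13). □

### 3.5 Convergence

**Theorem 1** *Under Assumptions 1–3, the following hold for all $\eta,\beta>0$ and every $v_0$.*

*(a) If $\alpha_t\log t\to0$, then almost surely $v_t\to v_\infty\in V^*$ and $w_t\to w_\infty\in W^*$. After finitely many steps, $v_\infty$ is the point of $V^*$ nearest to $v_t$.*

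*(b) If $\alpha_t\log t\not\to0$ and some feature is noisy, then almost surely $v_t$ does not converge.*

PROOF Part (a) follows from Lemmas 4 and 5 and the continuity of $\Psi_\nu$.

For (b), we first show that any limit lies in $V^*$. Since $\sum_{j<t}\alpha_j^2\le\alpha_0\tau_t$, Lemma 3(a) shows that $\tau_t^{-1}\sum_{j<t}\alpha_j\Xi_j\to0$ in probability, and so almost surely along a subsequence. Suppose $v_t\to\bar v$. Summing (6), dividing by $\tau_t$ and passing to that subsequence gives $h(\bar v)=0$.

Next, divide (7) by the step size and sum by parts. As $1/\alpha_j$ is non-decreasing, for $l<l'$ and $v^*\in V^*$ we obtain

$$\eta\Big\|\sum_{j=l}^{l'-1}\xi_j\Big\|\le\Big(\frac2{\alpha_{l'-1}}+\Lambda(l'-l)\Big)\max_{l\le j\le l'}\|v_j-v^*\|.\tag{15}$$

We now use a long run argument in the manner of Erdős and Rényi [7]. Divide $[t/2,t]$ into at least $ct/\log t$ disjoint runs, each of $m=\lfloor\log t/(2\log(1/p))\rfloor$ blocks of length $\ell_1$. Use unit weights and the plus sign in Lemma 3(b). Given the past, a run is entirely good with probability at least $p^m\ge t^{-1/2}$. The probability that no run is entirely good is thus at most $\exp(-c\sqrt t/\log t)$, which is summable. So almost surely such a run exists for every large $t$.

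For infinitely many $t$ we have $\alpha_t\ge c/\log t$. At these times, (15) applied to the good run gives
$$c\log t\le C\log t\,\sup_{j\ge t/2}\|v_j-\bar v\|.$$
This contradicts $v_t\to\bar v$. □

Non-increasing square summable steps satisfy $\alpha_t=O(t^{-1/2})$, so part (a) covers the setting of [16, Theorem 1]. It also allows $\alpha_t=(t+1)^{-a}$ for every $a\in(0,1]$, and even $\alpha_t=\log^{-2}(t+2)$.

We will use Lévy's conditional Borel–Cantelli lemma: if $H_n\in\mathcal F_{t_{n+1}}$, then almost surely infinitely many $H_n$ occur on the event $\sum_n\Pr(H_n|\mathcal F_{t_n})=\infty$.

**Theorem 2** *There is $\mu>0$, depending only on $A,b,\eta,\beta$, with the following property. If $\alpha_t\log t\to0$ and $\limsup_t(1/\alpha_{t+1}-1/\alpha_t)<\mu$, then almost surely*
$$\limsup_{t\to\infty}\frac{\|v_t-v_\infty\|}{\sqrt{\alpha_t\log\tau_t}}<\infty.$$
*If some feature is noisy, this upper limit is almost surely positive.*

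PROOF Take $\mu=(\log2)/(2\Delta)$. For large $t$, $\alpha_t/\alpha_{t+1}\le1+\mu\alpha_t\le e^{\mu\alpha_t}$. Hence $a_n\le2a_{n+1}$ for large $n$, and $a_m\le C2^{n-m}a_n$ for all $m\le n$. By (9) and (10), $d(v_t)\le Z\sqrt{a_n\log(n+2)}$ on window $n$. For large $n$, on that window $\alpha_t$ is comparable to $a_n$, $\tau_t$ is comparable to $n$, and $d(v_t)=\|v_t-v_\infty\|$. This proves the upper bound.

For the lower bound, let $m=\lfloor\log n/\log(1/p)\rfloor$ and $\ell=\lfloor1/(ma_n)\rfloor$. Then $\ell\to\infty$, and $m$ consecutive blocks of length $\ell$ fit in window $n$. With unit weights and the plus sign, all are good with conditional probability at least $p^m\ge1/n$. By Lévy's lemma this happens infinitely often. When it does, (15) gives
$$\max_{t_n\le j\le t_{n+1}}\|v_j-v_\infty\|\ge\frac{\eta c_1a_nm\sqrt\ell}{4+\Lambda}\ge c\sqrt{a_n\log n}.\qquad\square$$

For $\alpha_t=\alpha_0(t+1)^{-a}$, the order is $t^{-a/2}\sqrt{\log t}$ when $0<a<1$, and $\sqrt{(\log\log t)/t}$ when $a=1$ and $\alpha_0>1/\mu$. The upper bound passes to $w_t$ because $\Psi_\nu$ is non-expansive. The lower bound and Theorem 1(b) concern $v_t$, since for large $\beta$ the weights can be identically zero.

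### 3.6 The Support of the Limit

By (13), a limit on the boundary of $V^*$ allows only a small total push in the future. We show that the noise forces a larger one. The approach is in the spirit of Pemantle's nonconvergence theorem [18], although the points avoided here are Lyapunov stable.

**Lemma 6** *Suppose $\alpha_t\log t\to0$ and $\limsup_t\tau_t/\log t=\infty$, and let feature $i$ be noisy. Almost surely, for either sign and every $B>0$, there are infinitely many $t$ with*
$$\sum_{j\ge t}\alpha_j\big(\pm(v_{j,i}-v_{\infty,i})\big)^+>B\|v_t-v_\infty\|.$$

PROOF *Times of small error.* The sequence $2^na_n$ is unbounded. Otherwise $t_{n+1}\ge1/a_n\ge c2^n$, which together with $\tau_{t_n}\le Cn$ would give $\tau_t=O(\log t)$. So the set
$$\mathcal N=\{n:2^{n+1}a_{n+1}\ge2^ma_m\text{ for all }m\le n\}$$
is infinite. For $n\in\mathcal N$, the step sizes in window $n$ lie in $[a_n/2,a_n]$, and $a_m\le2^{n+1-m}a_n$ for $m\le n$. By (9), $E\sum_{m\le n}2^{m-n}e_m\le C\sqrt{a_n}$. Fatou's lemma and (10) now show that, almost surely, some integer $D$ satisfies

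$$d(v_{t_n})\le D\sqrt{a_n}\tag{16}$$

for infinitely many $n\in\mathcal N$.

*Good blocks at those times.* Fix $\epsilon\in(0,1]$ with $12\epsilon\Lambda e^\Lambda C_1\le c_1$. Given an integer $m$ and a large $n\in\mathcal N$, take $2m$ consecutive blocks of length $\ell=\lfloor\epsilon/(2ma_n)\rfloor$ starting at $t_n$, with weights $\alpha_j/a_n$. They lie in window $n$, and their step sizes sum to at most $\epsilon$. All are good with conditional probability at least $p^{2m}$.

Apply Lévy's lemma to each of the countably many pairs $(D,m)$. Almost surely there is a $D$ such that, for every $m$, infinitely many $n\in\mathcal N$ satisfy (16) and have all $2m$ blocks good.

*The excursion.* Take such an $n$, large enough that $\ell\ge\epsilon/(4ma_n)$ and $\|v_{t_n}-v_\infty\|=d(v_{t_n})$. Set
$$u=\eta ma_n\sqrt\ell\ \ge\ \tfrac12\eta\sqrt{\epsilon ma_n}.$$
We may assume that $m$ was chosen with $m\ge4C_1/c_1$ and $c_1\eta\sqrt{\epsilon m}\ge8D$. Then $\|v_{t_n}-v_\infty\|\le c_1u/4$.

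The accumulated noise $N_j=\eta\sum_{l=t_n}^{j-1}\alpha_l\xi_l$ satisfies $\|N_j\|\le2C_1u$ throughout the blocks. In the last $m$ blocks it also satisfies
$$\pm N_{j,i}\ge(c_1-C_1/m)u\ge3c_1u/4.$$
By (7) and Gronwall's inequality, $\|v_j-v_\infty\|\le3e^\Lambda C_1u$ throughout. The terms $\alpha_l\zeta_l$ in (7) therefore contribute at most $3\epsilon\Lambda e^\Lambda C_1u\le c_1u/4$.

Consequently $\pm(v_{j,i}-v_{\infty,i})\ge c_1u/4$ in the last $m$ blocks, whose step sizes sum to at least $m\ell a_n/2\ge\epsilon/8$. At $t=t_n$, the sum in the lemma is thus at least $c_1\eta\epsilon^{3/2}\sqrt{ma_n}/64$. For large $m$ this exceeds $BD\sqrt{a_n}$. □

**Theorem 3** *Suppose $\alpha_t\log t\to0$ and $\limsup_t\tau_t/\log t=\infty$. For all $\eta,\beta>0$ and every $v_0$, the following hold almost surely.*

*(a) If $i\notin\mathcal E$, then $w_{t,i}=0$ for all large $t$.*

*(b) If $i\in\mathcal I$ is noisy, then $w_{\infty,i}\ne0$.*

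*(c) If $i\in\mathcal E\setminus\mathcal I$ is noisy, then $w_{t,i}\to0$, and $w_{t,i}$ is both zero infinitely often and nonzero infinitely often.*

*In particular, if all features in $\mathcal E$ are noisy, then $w_\infty$ has the maximal support $\mathcal I$ and lies in the relative interior of $W^*$. In that case the support of $w_t$ is eventually constant if and only if $\mathcal E=\mathcal I$.*

PROOF For (a), $v_{t,i}\to z_i^*\in[0,\nu)$.

For (b), suppose $w_{\infty,i}=0$. Then $v_{\infty,i}=\nu$, and Lemma 6 with the minus sign contradicts (13).

For (c), again $v_{\infty,i}=\nu$. Lemma 6 with both signs shows that $v_{t,i}>\nu$ infinitely often and $0<v_{t,i}<\nu$ infinitely often.

The final claims follow from (a)–(c) and (5). □

### 3.7 The Unmodified Update

The other algorithm of [16], **L1TD**, performs $w_{t+1}=\Psi_{\alpha_t\beta}(w_t+\alpha_t(A_tw_t+b_t))$.

**Theorem 4** *If $\alpha_t\log t\to0$, then L1TD converges almost surely to some $w_\infty\in W^*$, which is eventually the point of $W^*$ nearest to $w_t$. The upper bound of Theorem 2 holds for $\|w_t-w_\infty\|$, with a possibly different $\mu$.*

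PROOF Set $\eta=1$, and let $d$ now denote distance to $W^*$. The update is
$$w_{t+1}=w_t+\alpha_t(A_tw_t+b_t-z_t),\qquad z_t\in\beta\,\mathrm{SGN}(w_{t+1}).$$

*Boundedness.* Since $z_t$ is bounded, $Qw_t$ is bounded as in Lemma 4. For $q_t=w_t-Qw_t$,
$$\|q_t\|^2-\|q_{t+1}\|^2\ge2\alpha_t\langle q_{t+1},z_t\rangle\ge2\alpha_t(\beta\|q_{t+1}\|-Z).$$
Hence $\|q_{t+1}\|\le\max\{\|q_t\|,Z/\beta\}$.

*Tracking.* On window $n$, let $\bar w_t$ follow the update with $(A,b)$ in place of $(A_t,b_t)$, starting from $w_{t_n}$. Put
$$D_t=w_t-\bar w_t,\qquad F_t=\sum_{j=t_n}^{t-1}\alpha_j\big(AD_j+\Xi_j(w_j,1)\big).$$
Scalar thresholding is non-decreasing and 1-Lipschitz, so $D_{t+1,i}=\lambda(D_{t,i}+F_{t+1,i}-F_{t,i})$ for some $\lambda\in[0,1]$. Thus $D_{t+1,i}-F_{t+1,i}$ is a convex combination of $D_{t,i}-F_{t,i}$ and $-F_{t+1,i}$. By induction, $\|D_t\|_\infty\le2\max_{j\le t}\|F_j\|_\infty$. Summation by parts and Gronwall's inequality, as for (11), give $\|D_t\|\le C(1+\|w_{t_n}\|)e_n$.

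*Contraction.* Consider a noiseless step $w'=w+\alpha(Aw+b-z)$ with $d(w)\le r$ and $\alpha\|A\|^2\le\omega$. Let $w^*$ be the fixed point nearest to $w$. Put $x=w-w^*$, $x'=w'-w^*$ and $\psi(w)=\beta\|w\|_1-\langle z^*,w\rangle\ge0$. We have $x'+\alpha(z-z^*)=x+\alpha Ax$ and $\langle x',z-z^*\rangle\ge\psi(w')$. Taking squared norms gives
$$d(w')^2\le d(w)^2-\alpha\omega\|Qx\|^2-2\alpha\psi(w').$$

By Lemma 1, $W^*=\{w:Qw=Qw^*,\ \psi(w)\le0\}$. As $\psi$ is a maximum of finitely many linear functions, Hoffman's bound gives $d(w')\le C(\|Qx'\|+\psi(w'))$. Also $\psi(w')\le C_r$ and $\|x'-x\|\le C_r\alpha$. So $d(w')^2\le C_r(\|Qx\|^2+\psi(w')+\alpha^2)$. We conclude that $d(w')\le d(w)$ and
$$d(w')^2\le d(w)^2-c_r\alpha\,d(w')^2+C_r\alpha^3.$$
Summing over a window with $c_r\Delta\ge3$ gives $d(\bar w_{t_{n+1}})\le\frac12d(w_{t_n})+C_ra_n$. Therefore (12) holds for $w_t$ and large $n$, and (10) follows as before.

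*Motion along $W^*$.* Let $y_{t,i}=\beta-z_{t,i}\ge0$ on $\mathcal I$, and zero elsewhere. It vanishes unless $w_{t+1,i}\le0$. The projection $p_t$ of $w_t$ onto $w^\circ+L$ satisfies $p_{t+1}-p_t=\alpha_t\Pi_Ly_t$.

Choose $\epsilon$, $t'$ and $q\in W^*$ as in Lemma 5, so that $q_i\ge2\epsilon$ on $\mathcal I$. For $t\ge t'$ we have $\langle y_t,p_{t+1}-q\rangle\le0$, which implies $\|p_{t+1}-q\|\le\|p_t-q\|$. Convergence follows as in that lemma. For large $t$, $y_{t,i}$ vanishes unless $w_{\infty,i}=0$. So (14) holds with $w$ in place of $v$ and $0$ in place of $\nu$, which gives the nearest point property. The rate follows from the first paragraph of the proof of Theorem 2. □

## 4 An Example

Take one state, $\gamma=0$, $\beta=1$ and two identical features, $\varphi=(1,1)^T$. Let $r_t=2+\delta\chi_t$, where $\delta>0$ and the $\chi_t$ are independent uniform signs. Both features are noisy, and $W^*$ is the segment from $(1,0)$ to $(0,1)$.

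Under the step size conditions of Theorem 3, both limiting weights of L1TDAlt are almost surely positive, even if it starts at a sparse fixed point. The same example shows that the condition on $\tau_t$ cannot be weakened.

**Proposition 1** *For every schedule satisfying Assumption 3 with $\tau_t=O(\log t)$, there are $\eta,\delta>0$ such that L1TDAlt started at $v_0=(2,0)$ has $w_\infty=(1,0)$ with probability at least $1/2$.*

PROOF Choose $\eta\le\frac12$ with $\eta\alpha_0\le\frac12$ and $8\eta\tau_t\le\log(t+1)$ for all $t$. Then
$$\pi_t=\prod_{j<t}(1-\eta\alpha_j)\ge e^{-2\eta\tau_t}\ge(t+1)^{-1/4}.$$
Since $\alpha_t\le\tau_t/t$, we have $\sum_t\alpha_t^2/\pi_{t+1}^2<\infty$.

Write $v_t=(1+\eta+x_t,\ \eta+y_t)$. While $x_t\ge0$ and $-2\eta\le y_t\le0$, the update is
$$x_{t+1}=x_t+\alpha_t\eta(\delta\chi_t-x_t),\qquad y_{t+1}=y_t+\alpha_t\big(\eta(\delta\chi_t-x_t)-y_t\big).$$
Run this linear system for all $t$, and put $X_t=x_t-(1-\eta)\pi_t$ and $Y_t=y_t+\frac\eta{1-\eta}x_t$. Then $X_0=Y_0=0$, and
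$$X_{t+1}=(1-\eta\alpha_t)X_t+\eta\delta\alpha_t\chi_t,\qquad Y_{t+1}=(1-\alpha_t)Y_t+\tfrac\eta{1-\eta}\delta\alpha_t\chi_t.$$

Once $\alpha_t\le1$, each of $(X_t/\pi_t)^2$ and $(Y_t/\pi_t)^2$ has conditional expected increment at most $\delta^2\alpha_t^2/\pi_{t+1}^2$. Adding the tail of this series gives a nonnegative supermartingale, so both are almost surely bounded.

Both $X_t$ and $Y_t$ are proportional to $\delta$. So for small $\delta$, with probability at least $1/2$ we have $|X_t|+|Y_t|\le\eta\pi_t$ for all $t$. On this event $0\le x_t\le\pi_t$ and $-2\eta\pi_t\le y_t\le0$. The linear system then agrees with the algorithm forever, and $w_t\to(1,0)$. □

## 5 Related Work

The closest later analysis is that of Qiu, Jiang and Milzarek [19], whose normal map stochastic gradient method has the same form as (6). They prove iterate convergence and finite time identification for a broad class of objectives, under martingale noise with summable weighted variances. Their proof descends an objective, which TD lacks when $A$ is not symmetric. In the symmetric case, the mean equation is the network studied by Balavoine et al. [1].

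Bianchi and Hachem [4] prove iterate convergence for stochastic forward-backward methods, the class containing L1TD, with independent samples and square summable steps. Madariaga [14] gives a recent result for proximal gradient methods. Blaser and Zhang [5] treat non-expansive iterations with Markov noise and steps $t^{-a}$, $4/5<a\le1$. Their operators are more general than ours; our larger range of step sizes comes from the geometry in Lemma 5.

Mahadevan and Liu [15] study mirror descent versions of sparse TD. For unregularized TD with arbitrary features, Wang and Zhang [22] prove almost sure convergence to a set of fixed points, and Xie et al. [23] give mean square rates. Both use square summable steps. In that setting the component of the weights in $\ker Q$ never changes, whereas thresholding moves it.

The window method, and the sufficiency of $\alpha_t=o(1/\log t)$ for tracking a differential equation, are classical; see Benaïm [2]. Tracking alone does not give a single limit among non-isolated equilibria. Lauand and Meyn [13] remove square summability for a unique stable equilibrium, and Pelletier [17] obtains the rate $\sqrt{\alpha_t\log\tau_t}$ at an isolated smooth one.

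Duchi and Ruan [6] prove finite time identification for dual averaging at a unique nondegenerate solution. Fadili et al. [8] bound the identified support from both sides without nondegeneracy. We know of no earlier result showing that sampling noise selects a solution of maximal support.

## 6 Conclusion

Both online algorithms of Painter-Wakefield and Parr converge to a regularized fixed point along a single trajectory, with dependent features and without square summable steps. For L1TDAlt with nondegenerate noise, the condition $\alpha_t\log t\to0$ is exact, as is the order of the error. A second sharp threshold determines when the limit is guaranteed to have maximal support. In particular, with steps $t^{-a}$, $0<a<1$, the algorithm discards every feature outside the equicorrelation set in finite time, but keeps every noisy feature that some fixed point uses. Our bounds are asymptotic, and their dependence on the number of features remains to be determined.

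## References

[1] A. Balavoine, J. Romberg, and C. J. Rozell. Convergence and rate analysis of neural networks for sparse approximation. *IEEE Transactions on Neural Networks and Learning Systems*, 23(9), 2012.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer, 1999.

[3] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[4] P. Bianchi and W. Hachem. Dynamical behavior of a stochastic forward-backward algorithm using random monotone operators. *Journal of Optimization Theory and Applications*, 171, 2016.

[5] E. Blaser and S. Zhang. Asymptotic and finite sample analysis of nonexpansive stochastic approximations with Markovian noise. arXiv:2409.19546.

[6] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *The Annals of Statistics*, 49(1), 2021.

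[7] P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23, 1970.

[8] J. Fadili, G. Garrigos, J. Malick, and G. Peyré. Model consistency for learning with mirror-stratifiable regularizers. In *AISTATS*, 2019.

[9] M. Forti and A. Tesi. New conditions for global stability of neural networks with application to linear and quadratic programming problems. *IEEE Transactions on Circuits and Systems I*, 42(7), 1995.

[10] M. Ghavamzadeh, A. Lazaric, R. Munos, and M. Hoffman. Finite-sample analysis of Lasso-TD. In *ICML*, 2011.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

[12] J. Z. Kolter and A. Y. Ng. Regularization and feature selection in least-squares temporal difference learning. In *ICML*, 2009.

[13] C. K. Lauand and S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.

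[14] J. I. Madariaga. Convergence of the iterates of the stochastic proximal gradient method. arXiv:2604.13388.

[15] S. Mahadevan and B. Liu. Sparse Q-learning with mirror descent. In *UAI*, 2012.

[16] C. Painter-Wakefield and R. Parr. $L_1$ regularized linear temporal difference learning. Technical Report CS-2012-01, Duke University, 2012.

[17] M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Processes and their Applications*, 78(2), 1998.

[18] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *The Annals of Probability*, 18(2), 1990.

[19] J. Qiu, L. Jiang, and A. Milzarek. A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828.

[20] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9(1), 1979.

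[21] R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7, 2013.

[22] J. Wang and S. Zhang. Almost sure convergence of linear temporal difference learning with arbitrary features. *Journal of Machine Learning Research*, 27, 2026.

[23] Z. Xie, X. Liu, R. Chandra, and S. Zhang. Finite sample analysis of linear temporal difference learning with arbitrary features. In *NeurIPS*, 2025.
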